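# A SHORT PROOF OF LIPSCHITZ SOLUTION SELECTION FOR STRONGLY MONOTONE-COMPOSITE VARIATIONAL INEQUALITIES ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Key words.** Monotone variational inequalities, Lipschitz selection, least-norm solution, Hoffman's error bound

**AMS subject classifications.** 90C33, 90C31

**Abstract.** Consider the variational inequality defined by the mapping $x\mapsto q+E^\top G(Ex+e)$ and the polyhedron $\{x: Ax\le b\}$, where $G$ is Lipschitz continuous and strongly monotone and the matrices $A$ and $E$ are fixed. Han and Pang proved that its solutions, which need not be unique, have a globally Lipschitz selection as a function of $(q,e,b)$. Here $b$ ranges over the feasible right-hand sides, and $q$ over a translate of $\operatorname{Range}E^\top$ on which the problem is solvable. We give a short proof by showing that the solution of least norm is such a selection. Two least-norm solutions are compared directly, by applying Hoffman's error bound to a cone formed from their active constraints. The resulting estimate also yields the existence of solutions, and it needs no rank condition on $E$. For affine problems with a positive semidefinite-plus matrix, the same selection is piecewise affine.

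## 1. Introduction.

When the solution of a variational inequality (VI) is substituted into another model, such as the leaders' problem in a hierarchical game, it should be a continuous single-valued function of the data. If solutions are not unique, one has to be chosen. Motivated by this situation, Han and Pang [5] identified a class of monotone VIs on moving polyhedra for which the choice can be made Lipschitz continuous on the whole parameter domain. Their main selection theorem is [5, Theorem 6.2]. Its affine versions, in which the selection is also piecewise affine, are [5, Theorem 5.6 and Corollary 5.7].

This paper gives a direct proof of these results. It rests on one observation. Let $x$ and $x'$ solve two instances of the problem, with right-hand sides $b$ and $b'$. The usual monotonicity argument tests the two VIs against the direction $x'-x$, which is not allowed when $b\ne b'$. However, $x'-x$ is within a constant times $\|b'-b\|$ of a direction that is allowed, and this is true however far apart $b$ and $b'$ are.

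## 2. A Review of the Literature.

We first fix the terminology. Vector norms are Euclidean, matrix norms are the induced ones, $M^\dagger$ is the pseudoinverse of $M$, and $[v]_+$ is the componentwise positive part of $v$. For a closed convex set $K\subseteq\mathbb R^n$ and a continuous mapping $F:\mathbb R^n\to\mathbb R^n$, the solution set of the VI $(F,K)$ is the closed set
$$\mathrm{SOL}(F,K)\triangleq\{x\in K : (u-x)^\top F(x)\ge0\ \ \forall\,u\in K\}.$$
Given $A\in\mathbb R^{m\times n}$, let $P(b)\triangleq\{x: Ax\le b\}$ and $\operatorname{dom}P\triangleq\{b: P(b)\neq\emptyset\}$. We write $A_i$ for a row of $A$ and $A_I$ for the submatrix with rows in $I$.

**Definition 2.1.**

- A mapping $G:\mathbb R^\ell\to\mathbb R^\ell$ is *strongly monotone* with modulus $\sigma>0$ if $(y-y')^\top(G(y)-G(y'))\ge\sigma\|y-y'\|^2$ for all $y,y'$. It is *monotone* if this holds with $\sigma=0$.
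- A square matrix $Q$, not necessarily symmetric, is *positive semidefinite-plus* (psd+) if $v^\top Qv\ge0$ for all $v$, with equality only when $Qv=0$.
- A continuous function is *piecewise affine* if there are finitely many affine functions such that it agrees with one of them at each point of its domain [4, Chapter 4].

The selection theorems will be derived from two classical results.

- **Hoffman's bound** [7], for cones. For every matrix $B$ there is a constant $\kappa_B$ such that $\operatorname{dist}(w,\{d: Bd\le0\})\le\kappa_B\|[Bw]_+\|$ for all $w$.
- **The Hartman–Stampacchia theorem** [6]. If $K$ is nonempty, compact and convex and $F$ is continuous, then $\mathrm{SOL}(F,K)\neq\emptyset$.

We also use the fact that, for closed convex sets $K$ and $\mathcal B$,
$$x\in\mathrm{SOL}(F,K\cap\mathcal B)\ \text{ and }\ x\in\operatorname{int}\mathcal B\quad\Longrightarrow\quad x\in\mathrm{SOL}(F,K).\tag{2.1}$$
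Indeed, for each $u\in K$, the point $x+\tau(u-x)$ lies in $K\cap\mathcal B$ when $\tau>0$ is small.

Lipschitz dependence on the right-hand side is well understood for linear programs [3, 10]. Yen [13] proved it for the projection onto $P(b)$ and deduced a result for locally unique solutions of VIs. Lu and Robinson [8] gave conditions for locally unique Lipschitzian solutions of VIs over perturbed polyhedra, and exact local moduli for convex quadratic programs are computed in [2].

The closest work is [5], and we know of no other proof of its nonlinear theorem. That proof eliminates some variables through a parametric linear program, whose value function enters a strongly monotone set-valued VI in the remaining variables. The solution of the latter is shown in turn to be bounded, continuous, pointwise upper Lipschitz and, by a covering argument, Lipschitz. It is then composed with a piecewise affine selection for the linear program. The argument draws on the theory of polyhedral multifunctions [11] and on an existence theorem for set-valued VIs.

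Two of the ideas below have clear precedents. Selection by least norm was used by Spjøtvold, Tøndel and Johansen [12] for convex parametric quadratic programs, and in [5] for the auxiliary linear program. Comparing two solutions through a cone defined by sign conditions on the rows of $A$ goes back at least to the sensitivity theorems of Cook, Gerards, Schrijver and Tardos [3]. Our argument adapts this device to VIs.

## 3. Contributions.

The contribution is mainly one of method.

- **The nonlinear theorem.** Section 4 proves [5, Theorem 6.2], for a Lipschitz continuous, strongly monotone $G$, from a single estimate between least-norm solutions (Proposition 4.2). There is no auxiliary linear program, set-valued VI, or passage from local to global bounds. The full row rank assumption on $E$ made in [5] is not needed.
- **The affine theorem.** Section 5 recovers [5, Theorem 5.6 and Corollary 5.7] for a psd+ matrix $Q$, with the constant term varying in a translate of $\operatorname{Range}Q$. The affine pieces of the selection are given by a formula.
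- **Uniqueness.** Under a Slater condition and regularity assumptions, [5, Theorem 7.1] shows that a monotone VI perturbed in all directions has a continuous selection at a point exactly when its solution there is unique. Section 6, which is independent of Sections 4 and 5, proves this companion result without index computations or stability theory.

## 4. Lipschitz Selection Without Uniqueness for Nonlinear VIs.

Fix $A\in\mathbb R^{m\times n}$, $E\in\mathbb R^{\ell\times n}$ and $a\in\mathbb R^n$. Let $G:\mathbb R^\ell\to\mathbb R^\ell$ be strongly monotone with modulus $\sigma$ and Lipschitz continuous with constant $L$. For a parameter $p=(g,e,b)\in\mathbb R^\ell\times\mathbb R^\ell\times\mathbb R^m$, put
$$F_p(x)\triangleq a+E^\top[\,g+G(Ex+e)\,],\qquad S(p)\triangleq\mathrm{SOL}(F_p,P(b)).$$
We begin with the optimality conditions of a least-norm solution.

**Lemma 4.1.** *Let $x$ be a least-norm element of $S(p)$, let $I\triangleq\{i: A_ix=b_i\}$, and let $A_Id\le0$. Then*

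(a) $d^\top F_p(x)\ge0$;

(b) *if $d^\top F_p(x)=0$ and $Ed=0$, then $d^\top x\ge0$.*

*Proof.* For small $\tau>0$ we have $x+\tau d\in P(b)$, which gives (a). In case (b), $F_p(x+\tau d)=F_p(x)$, so for all $u\in P(b)$,
$$(u-x-\tau d)^\top F_p(x+\tau d)=(u-x)^\top F_p(x)\ge0 .$$
Thus $x+\tau d\in S(p)$, and $\|x+\tau d\|\ge\|x\|$, for all small $\tau>0$. Hence $d^\top x\ge0$. □

The next result is the heart of the proof.

**Proposition 4.2.** *There is a constant $C$, depending only on $A$, $E$, $\sigma$ and $L$, such that*
$$\|x'-x\|\le C\,\|p'-p\|$$
*whenever $x$ and $x'$ are least-norm elements of $S(p)$ and $S(p')$, respectively.*

*Proof.* Write $p'=(g',e',b')$ and $w\triangleq x'-x$. Let $I$ and $I'$ be the active sets of $x$ in $P(b)$ and of $x'$ in $P(b')$. Define the cones
$$K\triangleq\{d: A_Id\le0,\ A_{I'}d\ge0\},\qquad K_0\triangleq\{d\in K: Ed=0\}.$$
Lemma 4.1(a), applied to $d$ at $x$ and to $-d$ at $x'$, gives
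$$d^\top F_p(x)\ \ge\ 0\ \ge\ d^\top F_{p'}(x'),\qquad\forall\,d\in K.\tag{4.1}$$

**Step 1 (Distance to the cones).** For $i\in I$ we have $A_iw=A_ix'-b_i\le b_i'-b_i$. For $i\in I'$ we have $A_iw=b_i'-A_ix\ge b_i'-b_i$. Hence
$$\|[A_Iw]_+\|^2+\|[-A_{I'}w]_+\|^2\le\|[b'-b]_+\|^2+\|[b-b']_+\|^2=\|b'-b\|^2 .$$
Let $\kappa$ be the largest Hoffman constant of the finitely many row submatrices of the matrix obtained by stacking $A,-A,E,-E$. Then
$$\operatorname{dist}(w,K)\le\kappa\|b'-b\|,\qquad\operatorname{dist}(w,K_0)\le\kappa\,(\|b'-b\|+\|Ew\|).\tag{4.2}$$

**Step 2 (Monotonicity bounds $Ew$).** Let $d$ be the point of $K$ nearest to $w$, and put $y\triangleq Ex+e$ and $y'\triangleq Ex'+e'$. By (4.1), $(Ed)^\top[g+G(y)]\ge(Ed)^\top[g'+G(y')]$. Therefore
$$\sigma\|Ed\|^2\le(Ed)^\top[\,G(y+Ed)-G(y)\,]\le(Ed)^\top[\,G(y+Ed)-G(y')+g-g'\,].$$
Since $y+Ed-y'=E(d-w)+e-e'$, it follows that
$$\sigma\|Ed\|\le L\|E(d-w)\|+L\|e'-e\|+\|g'-g\| .$$
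Now $\|Ew\|\le\|Ed\|+\|E(d-w)\|$, and $\|d-w\|\le\kappa\|b'-b\|$ by (4.2). Thus
$$\|Ew\|\le\kappa\|E\|\Big(1+\frac L\sigma\Big)\|b'-b\|+\frac{L\|e'-e\|+\|g'-g\|}{\sigma}.\tag{4.3}$$

**Step 3 (Minimality bounds $w$).** Let $d\in K_0$ be arbitrary. Since $Ed=0$, both outer terms in (4.1) equal $d^\top a$, so both vanish. Lemma 4.1(b) then gives $d^\top x\ge0$ and $(-d)^\top x'\ge0$. Hence $d^\top w\le0$, and so $\|w-d\|\ge\|w\|$. In other words, the origin is the point of $K_0$ nearest to $w$. By (4.2),
$$\|w\|=\operatorname{dist}(w,K_0)\le\kappa\,(\|b'-b\|+\|Ew\|).$$
Substituting (4.3) completes the proof. □

The estimate also serves as an a priori bound, and so settles existence.

**Proposition 4.3.** *Suppose that $a=E^\top\mu-A^\top\lambda$ for some $\mu\in\mathbb R^\ell$ and $\lambda\in\mathbb R^m_+$. Then $S(p)\neq\emptyset$ whenever $b\in\operatorname{dom}P$.*

*Proof.* Take $t>0$ so large that the box $\mathcal B_t\triangleq[-t,t]^n$ meets $P(b)$. By the Hartman–Stampacchia theorem, $\mathrm{SOL}(F_p,P(b)\cap\mathcal B_t)$ is nonempty. Let $x^t$ be a least-norm element of it.

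For the parameter $p^0\triangleq(-\mu-G(0),0,0)$ we have $F_{p^0}(0)=-A^\top\lambda$, so $u^\top F_{p^0}(0)\ge0$ whenever $Au\le0$. Thus the origin is a least-norm element of $\mathrm{SOL}(F_{p^0},P(0)\cap\mathcal B_t)$.

Apply Proposition 4.2 to these two problems, with the box constraints appended to $A$. The enlarged matrix does not depend on $t$, and the appended right-hand sides are the same in both problems. Hence $\|x^t\|\le C'\|p-p^0\|$ with $C'$ independent of $t$. For large $t$, therefore, $x^t\in\operatorname{int}\mathcal B_t$, and $x^t\in S(p)$ by (2.1). □

Together, the two propositions give the main theorem.

**Theorem 4.4.** *Let $G:\mathbb R^\ell\to\mathbb R^\ell$ be Lipschitz continuous and strongly monotone, let $E\in\mathbb R^{\ell\times n}$ and $A\in\mathbb R^{m\times n}$ be arbitrary, and fix $a\in\operatorname{Range}E^\top-A^\top\mathbb R^m_+$. For every*
$$(q,e,b)\in\mathcal Z\triangleq(a+\operatorname{Range}E^\top)\times\mathbb R^\ell\times\operatorname{dom}P,$$
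*the set $\mathrm{SOL}(q+E^\top G(E\bullet+e),P(b))$ has exactly one element $\bar x(q,e,b)$ of least norm. The function $\bar x$ is Lipschitz continuous on $\mathcal Z$.*

*Proof.* The set in question is $S(g,e,b)$ with $g\triangleq(E^\top)^\dagger(q-a)$, an affine function of $q$. It is closed, and it is nonempty by Proposition 4.3, so it has a least-norm element. Proposition 4.2 gives the Lipschitz continuity and, with $p'=p$, the uniqueness of that element. □

**Remarks.** The hypothesis on $a$ is the one in [5, Theorem 6.2]. It is necessary, since any solution $x$ satisfies $F_p(x)\in-A^\top\mathbb R^m_+$ by Farkas' lemma.

The origin plays no special role. Translating the variable by a fixed vector $z$ replaces $(g,e,b)$ by $(g,e+Ez,b-Az)$ and leaves differences of parameters unchanged. So the solution nearest to $z$ is also a Lipschitz selection, with the same constant. Taking $z$ to be a given solution shows that every solution lies on such a selection. □

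## 5. Piecewise Affine Selection for Affine VIs.

In the affine case, Lemma 4.1 also determines the form of the selection.

**Theorem 5.1.** *Let $Q\in\mathbb R^{n\times n}$ be psd+ and fix $q^0\in\operatorname{Range}Q-A^\top\mathbb R^m_+$. For every $(q,b)\in(q^0+\operatorname{Range}Q)\times\operatorname{dom}P$, the set $\mathrm{SOL}(q+Q\bullet,P(b))$ has exactly one element of least norm. This element is a Lipschitz continuous, piecewise affine function of $(q,b)$.*

*Proof.* We first put $Q$ in composite form, by a variant of the Luo–Tseng decomposition [9]. If $Q^\top v=0$, then $v^\top Qv=0$ and so $Qv=0$. Comparing dimensions gives $\ker Q^\top=\ker Q$, that is, $\operatorname{Range}Q=(\ker Q)^\perp$. Let $E$ be the orthogonal projector onto this subspace, and let $G(y)\triangleq Qy+y-Ey$. Then $E^\top G(Ex)=Qx$. Moreover,
$$y^\top G(y)=y^\top Qy+\|y-Ey\|^2$$
is positive unless $y\in\ker Q\cap\operatorname{Range}Q=\{0\}$. So the linear map $G$ is strongly monotone. Theorem 4.4, with $a=q^0$ and $e=0$, now gives everything except the piecewise affine property.

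Let $x$ be the least-norm solution for $(q,b)$, let $I$ be its active set, and let $\Pi_I$ be the orthogonal projector onto $\ker A_I$. By Lemma 4.1(a), $q+Qx$ is orthogonal to $\ker A_I$. Hence
$$M_I\,x=\begin{pmatrix}b_I\\-\Pi_Iq\end{pmatrix},\qquad\text{where }M_I\triangleq\begin{bmatrix}A_I\\ \Pi_IQ\end{bmatrix}.$$
If $M_Ih=0$, then $h\in\ker A_I$ and $h^\top Qh=h^\top\Pi_IQh=0$, so $Qh=0$ and $Eh=0$. Lemma 4.1(b), applied to $\pm h$, gives $h^\top x=0$. Thus $x\perp\ker M_I$, and therefore
$$x=M_I^\dagger\begin{pmatrix}b_I\\-\Pi_Iq\end{pmatrix}.$$
This is one of at most $2^m$ linear functions of $(q,b)$. □

**Remark.** In [5] the hypothesis on $q^0$ is written as the nonemptiness of a dual polyhedron $\Lambda_{c^0}$. In the original coordinates, that polyhedron is $\{\lambda\ge0: q^0+A^\top\lambda\in\operatorname{Range}Q\}$. So Theorem 5.1 contains [5, Corollary 5.7] and, on fixing $q=q^0$, [5, Theorem 5.6]. □

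## 6. When Uniqueness Is Necessary.

We now allow the mapping to be perturbed in every direction. Let $F:\mathbb R^{n+k}\to\mathbb R^n$ be such that each $F(\bullet,c)$ is continuous, as is required of the mapping of a VI here and in [5]. Write $\mathcal S(b,c)\triangleq\mathrm{SOL}(F(\bullet,c),P(b))$. The following is [5, Theorem 7.1], with its Lipschitz hypothesis replaced by the weaker condition (c).

**Theorem 6.1.** *Let $\bar x\in\mathcal S(\bar b,\bar c)$, and suppose that*

(a) *$A\hat x<\bar b$ for some $\hat x$;*

(b) *$F(\bullet,\bar c)$ is monotone;*

(c) *for some neighborhood $\mathcal V$ of $\bar x$, $\ \sup_{x\in P(b)\cap\mathcal V}\|F(x,c)-F(x,\bar c)\|\to0$ as $(b,c)\to(\bar b,\bar c)$;*

(d) *for each $d\in\mathbb R^k$, the quotient $[F(x,\bar c+\tau d)-F(x,\bar c)]/\tau$ has a limit $D(d)$ as $\tau\downarrow0$ and $x\to\bar x$ in $P(\bar b)$;*

(e) *$D$ maps $\mathbb R^k$ onto $\mathbb R^n$.*

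*Then the following are equivalent:*

(A) *$\mathcal S$ has a selection near $(\bar b,\bar c)$ that equals $\bar x$ and is continuous at $(\bar b,\bar c)$;*

(B) *$\mathcal S(\bar b,\bar c)=\{\bar x\}$;*

(C) *$\mathcal S$ is lower semicontinuous at $(\bar b,\bar c)$; that is, each open set meeting $\mathcal S(\bar b,\bar c)$ meets $\mathcal S(b,c)$ for all $(b,c)$ near $(\bar b,\bar c)$.*

*Proof.* (C) ⇒ (A). Select a point of $\mathcal S(b,c)$ nearest to $\bar x$.

(A) ⇒ (B). This is the argument of [5], with a specific direction. Given $x'\in\mathcal S(\bar b,\bar c)$, choose $d$ with $D(d)=\bar x-x'$. Let $x^\tau$ be the selected point of $\mathcal S(\bar b,\bar c+\tau d)$. By the two VIs and (b),
$$(x'-x^\tau)^\top F(x^\tau,\bar c+\tau d)\ \ge\ 0\ \ge\ (x'-x^\tau)^\top F(x',\bar c)\ \ge\ (x'-x^\tau)^\top F(x^\tau,\bar c).$$
Subtract the last term from the first, divide by $\tau$, and let $\tau\downarrow0$. This gives $-\|x'-\bar x\|^2\ge0$.

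(B) ⇒ (C). We use a standard truncation. Let $(b^\nu,c^\nu)\to(\bar b,\bar c)$, let $\mathcal B\subseteq\mathcal V$ be a closed ball centered at $\bar x$, and put $K\triangleq P(\bar b)\cap\mathcal B$. Moving $\hat x$ toward $\bar x$, we may assume that $\hat x\in\mathcal B$. The points $u\in\mathcal B$ with $Au<\bar b$ are then dense in $K$, and each of them lies in $P(b^\nu)$ for large $\nu$. In particular, for large $\nu$ the Hartman–Stampacchia theorem provides $x^\nu\in\mathrm{SOL}(F(\bullet,c^\nu),P(b^\nu)\cap\mathcal B)$.

By (c) and this density, every accumulation point $x^*$ of $\{x^\nu\}$ belongs to $\mathrm{SOL}(F(\bullet,\bar c),K)$. This set contains $\bar x$, and it is convex because the mapping is continuous and monotone [4, Theorem 2.3.5]. So it contains $(x^*+\bar x)/2$, an interior point of $\mathcal B$. By (2.1) and (B), this midpoint is $\bar x$. Hence $x^\nu\to\bar x$, and (2.1) shows that $x^\nu\in\mathcal S(b^\nu,c^\nu)$ for large $\nu$. □

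## 7. Conclusion.

The selection theorems of [5] follow from a single comparison of least-norm solutions. Hoffman's bound supplies a test direction admissible for both problems, strong monotonicity controls $E(x'-x)$, and minimality of the norm controls the rest. The proof shows where the restrictions enter: $A$ and $E$ are fixed so that finitely many Hoffman constants suffice, and $q$ moves only along $\operatorname{Range}E^\top$ so that the two outer terms of (4.1) agree on $K_0$. As in [5], perturbations of the matrices are not treated. Since Hoffman constants can be large [1], the resulting Lipschitz constant may be large too, and we make no claim that it is sharp.
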